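# Short Paths from One Random Episode via Backward Update: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Backward Update (EBU) carries a sparse reward to the start of an episode in one sweep. We ask how accurate the resulting value is when the episode comes from random exploration. In a periodic grid world with $N^d$ states, $d\ge5$, and a goal at distance $D$, such an episode has about $N^d$ steps. We prove that $m$ tabular backward sweeps over this one episode give the start state the value of a path of length $\Theta(D^{4/3}m^{-1/3})$, for all $m$ up to order $D/(\log N)^{3/2}$. The exponents do not depend on the dimension, and sweeping $m$ fresh episodes gains at most a constant factor. With the same number of updates, uniform replay leaves the start value at zero, and the frozen-target form of EBU gives length $\Omega(D^2/(m\log N))$ for every diffusion factor. On expanders with $n$ states, one sweep gives length $\Theta(\log^2 n)$.

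## 1 Introduction

Lee, Choi and Chung [1] motivate EBU with an episode of five steps that contains one detour. A single backward sweep removes the detour and finds the optimal path. In a large environment with a sparse reward, the first successful episode consists almost entirely of detours. The agent has nothing to guide it, and it typically visits a constant fraction of all states before it meets the goal.

This raises two questions. **(1)** How much of this wandering does one backward sweep remove? **(2)** How much more is gained by sweeping the same episode again? Convergence theorems do not answer them, because the answers depend on where and in what order the episode crosses itself.

We answer both questions, up to constant factors, for grid worlds of dimension at least five. After $m$ sweeps, the learned value corresponds to a path that is longer than optimal by a factor of order
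$$(D/m)^{1/3}.$$
The first sweep therefore reduces an episode of about $N^d$ steps to a path of at most about $N^{4/3}$ steps. After that, halving the length takes eight times as many sweeps. We also answer the first question for expanders.

Section 3 identifies the paths that backward sweeps can find. Section 4 states the main theorems. Section 5 compares tabular EBU with uniform replay and with the frozen-target recursion used in deep EBU. The appendices contain the proofs.

## 2 Background

We consider a deterministic Markov decision process with $n$ states, a start $s$ and a terminal goal $g$. Entering $g$ pays 1, every other transition pays 0, and the discount is $\gamma\in(0,1)$. If the shortest route has $D$ steps, the optimal value of $s$ is $\gamma^{D-1}$. For a table $Q$, write $V(x)=\max_aQ(x,a)$. We call $1+\log_\gamma V(s)$ the *learned length*. It is infinite when $V(s)=0$.

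The agent explores with uniformly random actions. This gives a random walk $X_0=s,X_1,\dots$, and the episode ends at the first time $T$ with $X_T=g$. For the analysis, we let the walk continue as if $g$ were an ordinary state. Let $p_t(x,y)$ be its $t$-step transition probabilities. We assume that, for some $B\ge1$,
$$p_1(x,y)=p_1(y,x),\qquad |p_t(x,y)-1/n|\le B(t+1)^{-5/2}\quad\text{for all }x,y\text{ and }t\ge0. \tag{H}$$
Let $t_{\rm mix}$ be the first time from which $1/(2n)\le p_t(x,y)\le2/n$ always holds. By (H), $t_{\rm mix}\le(2Bn)^{2/5}$. There are two main examples.

- The *grid world* has states $(\mathbb Z/N\mathbb Z)^d$ and $2d+1$ actions: move to a neighbor, or stay. The standard Fourier estimate $|p_t(x,y)-1/n|\le B(t+1)^{-d/2}$, with $B=B(d)$, gives (H) for $d\ge5$.
- An *expander* has a symmetric transition matrix whose nontrivial eigenvalues have modulus at most a fixed $\lambda<1$. Then $|p_t(x,y)-1/n|\le\lambda^t$, which gives (H).

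Backward replay goes back to Lin [2], and Lee et al. [1] study its convergence with a diffusion factor. Chang and Bansal [3] give an exactness result for one sweep in undiscounted reachability, where path length does not affect the value. Topological experience replay [4] builds a graph of the stored transitions and searches it backward. Our question concerns replay in the recorded order.

Probability theory has studied two other ways of shortening a walk on the torus. Erasing loops as they form leaves a path of mean length of order $N^{d/2}$ between distant points [5]. If visited sites may be used in any order, a walk of order $N^d$ steps contains paths of order $N$ [6]. Hernández-Torres, Procaccia and Rosenthal [7] study this unordered distance at low density, and their bounds are sharpened in [8]. Our upper bound adapts their idea of joining walk segments at the scale where a segment is first hit by another one. Our lower bound separates short and long loops, as is done for loop-erased walks in [9].

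Shortest time-ordered paths are understood in random graphs with independent time stamps [10]. For three-dimensional walk traces, simulations indicate that time order changes the exponent [11]. We know of no earlier result giving the order of the time-ordered distance for a walk on a high-dimensional torus or an expander.

## 3 Backward Sweeps and Chronological Paths

### 3.1 What a Sweep Computes

We study the tabular algorithm of [1], repeated $m$ times.

> **Algorithm 1: $m$ backward sweeps over one episode**
>
> 1. Set $Q\equiv0$ and record an episode $(X_t,a_t,r_t,X_{t+1})_{0\le t<T}$.
> 2. Repeat $m$ times: for $t=T-1,\dots,0$, set $Q(X_t,a_t)\leftarrow r_t+\gamma\max_aQ(X_{t+1},a)$.

The example in [1] is the episode $s_1\to s_2\to s_3\to s_2\to s_3\to s_4$. One sweep gives $V(s_1)=\gamma^2$. The detour disappears because the two visits to $s_3$ share a row of the table.

**Definition 1.** A *chronological path* of length $k\ge1$ is a sequence of recorded transitions with times $t_1<\dots<t_k$ such that $X_{t_i+1}=X_{t_{i+1}}$ for $i<k$. Let $L_m$ be the least length of a path from $s$ to $g$ that is a concatenation of at most $m$ chronological paths of the episode.

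The next lemma is the familiar correspondence between relaxation passes and monotone runs in shortest-path algorithms [12, 13].

**Lemma 1.** *The learned length of Algorithm 1 is $L_m$. Every greedy policy for its table reaches $g$ from $s$ in at most $L_m$ steps.*

*Proof.* Entries never decrease. Indeed, by induction each entry is either zero or a target computed from an earlier, smaller table. An update of a transition $x\to x'$ therefore replaces $V(x)$ by $\max\{V(x),r+\gamma V(x')\}$.

By induction on the updates, $V(x)$ is the maximum of $\gamma^{k-1}$ over the $k$-step paths from $x$ to $g$ whose transitions, read backward, form a subsequence of the updates so far. It is zero if there is no such path. After $m$ sweeps, these are the concatenations of at most one chronological path from each sweep.

If a greedy action leads from $x$ to $x'\ne g$, then $V(x)\le\gamma V(x')$. Since $V\le1$, the second claim follows. ∎

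### 3.2 Where the Exponents Come From

The following heuristic guides the proofs. A stretch of $\tau$ steps is revisited about once every $n/\tau$ steps. At each revisit, a chronological path can discard everything in between and try a new continuation. An episode of about $n$ steps thus offers about $\tau$ retries.

Each retry can gain distance $\sqrt\tau$ toward the goal at the price of $\tau$ steps. One sweep therefore covers distance $\tau^{3/2}$ with a path of length $\tau^2$. Setting $m\tau^{3/2}=D$ gives the total length $m\tau^2=D^{4/3}m^{-1/3}$.

## 4 Theoretical Results

### 4.1 Grid Worlds

**Theorem 1.** *For every $d\ge5$ and $\varepsilon>0$ there are $c,C>0$ such that the following holds for all large $N$. Let $s$ and $g$ be at distance $D$ in the grid world with $n=N^d$ states, and let $1\le m\le cD/(\log n)^{3/2}$. Then, with probability at least $1-\varepsilon$,*
$$c\left(\frac Dm\right)^{1/3}\le\frac{L_m}{D}\le C\left(\frac Dm\right)^{1/3}.$$
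*The lower bound on the learned length also holds if the $m$ sweeps use independent random episodes, or any schedule of new and repeated episodes fixed in advance.*

Within this range, replaying one episode is as good as collecting a new random episode for every sweep, up to a constant factor. At the end of the range, $L_m/D=O(\sqrt{\log n})$, and further sweeps can only decrease it.

### 4.2 Rapidly Mixing Environments

**Theorem 2.** *For every $B\ge1$ and $\varepsilon>0$ there are $c,C>0$ such that the following holds for all large $n$. Suppose that (H) holds and that the goal is a uniformly random state. Then, with probability at least $1-\varepsilon$,*
$$c\log^2n\le L_1\le C\,(t_{\rm mix}+\log n)\log n.$$
*In particular, $L_1$ has order $\log^2n$ on expanders, where $D=O(\log n)$.*

Both lower bounds come from one inequality, Lemma 3. Roughly, the freedom to skip loops makes a destination at most $e^{O(\sqrt\ell)}$ times easier to reach in $O(\ell)$ steps than it is for the walk itself. Balancing $\sqrt\ell$ against $D^2/\ell$ gives $D^{4/3}$. Balancing it against $\log n$ gives $\log^2n$.

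We prove the lower bounds in Appendix B and the upper bounds in Appendix C.

## 5 Comparison to Other Update Rules

*Uniform replay* starts from $Q\equiv0$ and applies the one-step update to independently and uniformly sampled transitions of the episode. We count $T$ updates as one pass.

*Frozen-target EBU* is Algorithm 2 of [1] with a table in place of the network. It also starts from zero. A pass freezes $\hat Q=Q$, chooses a diffusion factor $\beta\in[0,1]$, and computes $y_{T-1}=1$ and
$$y_t=\gamma\max\Big\{\max_{a\ne a_{t+1}}\hat Q(X_{t+1},a),\ \beta y_{t+1}+(1-\beta)\hat Q(X_{t+1},a_{t+1})\Big\}.$$
Each entry then becomes an arbitrary convex combination of its old value and the targets for that entry.

Lee et al. identify the case $\beta=1$ with the tabular algorithm. The targets do agree when no state repeats. However, the frozen recursion does not share new values between different visits to a state. In the example of Section 3.1, it gives the first transition the target $\gamma^4$, against $\gamma^2$ for Algorithm 1. On random episodes the difference is much larger.

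**Proposition 3.** *In the setting of Theorem 1, with one episode, the following hold with probability at least $1-\varepsilon$.*

1. *After $m$ passes of frozen-target EBU, with any diffusion factors, the learned length is at least $cD^2/(m\log n)$. After one pass it is at least $cn$.*
2. *After $m$ passes of uniform replay, $V(s)=0$.*

The proof is in Appendix D.

**Table 1.** Learned length when $D$ has order $N$ and $m$ is in the range of Theorem 1.

| Update rule | One pass | $m$ passes |
|---|---|---|
| Uniform replay | $\infty$ | $\infty$ |
| Frozen-target EBU, any $\beta$ | $\Omega(N^d)$ | $\Omega(N^2/(m\log N))$ |
| Tabular EBU | $\Theta(N^{4/3})$ | $\Theta(N^{4/3}m^{-1/3})$ |

## 6 Conclusion

A tabular backward sweep computes the best way to delete loops from an episode. For random exploration, this gives a cube-root law in high-dimensional grid worlds and a length of order $\log^2n$ on expanders. Much of the gain comes from sharing values between repeated visits within a sweep, which the frozen-target recursion does not do.

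Two questions remain open. Our upper bounds apply to both the learned value and the greedy policy, but our lower bounds concern the value only. The greedy path may be shorter than its value suggests. Dimensions $d\le4$, including the planar mazes of [1], are also not covered.

## References

[1] S. Y. Lee, S. Choi and S.-Y. Chung. Sample-efficient deep reinforcement learning via episodic backward update. *NeurIPS*, 2019.

[2] L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning* 8, 1992.

[3] L.-C. Chang and S. Bansal. Q-learning for reachability in MEC-free MDPs. arXiv:2610.01781.

[4] Z.-W. Hong, T. Chen, Y.-C. Lin, J. Pajarinen and P. Agrawal. Topological experience replay. *ICLR*, 2022.

[5] I. Benjamini and G. Kozma. Loop-erased random walk on a torus in dimensions 4 and above. arXiv:math/0309009.

[6] J. Černý and S. Popov. On the internal distance in the interlacement set. *Electronic Journal of Probability* 17, 2012.

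[7] S. Hernández-Torres, E. B. Procaccia and R. Rosenthal. The chemical distance in random interlacements in the low-intensity regime. arXiv:2112.13390.

[8] S. Hernández-Torres, X. Li, E. B. Procaccia and D. Shiraishi. Rotational invariance of chemical distance in low-intensity random interlacements. arXiv:2612.01051.

[9] Y. Peres and D. Revelle. Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs. arXiv:math/0410430.

[10] N. Broutin, N. Kamčev and G. Lugosi. Increasing paths in random temporal graphs. arXiv:2306.11401.

[11] Q. Shi, X. Li and Y. Deng. Fractal dimensions of paths on three-dimensional random-walk traces. arXiv:2610.39612.

[12] J. Y. Yen. An algorithm for finding shortest routes from all source nodes to a given destination in general networks. *Quarterly of Applied Mathematics* 27, 1970.

[13] H. Wu, J. Cheng, S. Huang, Y. Ke, Y. Lu and Y. Xu. Path problems in temporal graphs. *PVLDB* 7, 2014.

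## Appendix A  Hitting estimates

Throughout the appendices, $n$ is large and the constants $c,C$ may change from line to line. All $o(1)$ terms are uniform in the allowed choices of $s,g,m$. It suffices to prove each bound with failure probability at most an absolute constant times $\varepsilon$.

Write $\bar p_t=\max_{x,y}p_t(x,y)$. This sequence is nonincreasing and is at least $1/n$. Fix an integer $t_0$ with $t_{\rm mix}\le t_0\le n$. Define a truncated Green function, and the *energy* of a probability measure $\nu$, by
$$G(x,y)=\sum_{t<t_0}p_t(x,y),\qquad \mathcal E(\nu)=\sum_{x,y}\nu(x)G(x,y)\nu(y).$$
We use the classical second-moment bound on hitting probabilities.

**Lemma 2.** *From any state, the walk visits the support of $\nu$ within $t_0+\lceil n\mathcal E(\nu)\rceil$ steps with probability at least $1/48$.*

*Proof.* Put $W=\lceil n\mathcal E(\nu)\rceil$ and $Z=\sum_{t=t_0}^{t_0+W-1}\nu(X_t)$. Then
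$$\mathbb EZ\ge\frac W{2n},\qquad \mathbb EZ^2\le\frac{4W}n\Big(\mathcal E(\nu)+\frac{2W}n\Big)\le\frac{12W^2}{n^2}.$$
Now use $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

Since $G(g,g)\le1+2B$, repeated use of the lemma gives
$$\mathbb ET\le Cn. \tag{1}$$
In Theorem 1 we have $D\to\infty$, so for fixed $\delta>0$,
$$\mathbb P(T\le\delta n)\le\sum_{D\le t\le\delta n}p_t(s,g)\le\delta+o(1). \tag{2}$$
The bound $\mathbb P(T\le\delta n)\le\delta+o(1)$ also holds in Theorem 2, because by then the walk has seen at most $\delta n+1$ states.

## Appendix B  Lower bounds

**Lemma 3.** *Assume (H) and fix $\theta\ge1$. There are $K$ and $\ell_0$, depending only on $B$ and $\theta$, with the following property. Start the walk at $x$, let $A$ be a set of states, and let $\ell\in[\ell_0,n]$ be an integer. The probability that the first $\theta n$ transitions contain a chronological path from $x$ to $A$ of length at most $\ell$ is at most*
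$$e^{K\sqrt\ell}\max_{1\le M\le K\ell}p_M(x,A)+e^{-\sqrt\ell}.$$

*Proof.* Put $\tau=\lfloor\sqrt\ell/200\rfloor$, and suppose that such a path exists. Call its transitions *kept steps*. Up to the last kept step, the walk consists of the kept steps, each preceded by one closed loop, possibly empty. Delete those loops that are longer than $\tau$. What remains is a walk $Y=(Y_0,\dots,Y_M)$ from $x$ to $A$.

*Long loops.* Fix $Y$, and let $p(Y)$ be the product of its transition probabilities. The probability that $X$ begins with $Y$, with a loop of length $h_i$ inserted at $Y_i$ for each $i<M$, is
$$p(Y)\prod_{i<M}p_{h_i}(Y_i,Y_i).$$
Here each $h_i$ is zero or exceeds $\tau$, and $\sum_ih_i\le\theta n$. Multiply by $\exp(\sqrt\ell(\theta-\sum_ih_i/n))\ge1$ and sum over the $h_i$. For large $\ell$,
$$\sum_{h>\tau}e^{-h\sqrt\ell/n}\,\bar p_h\le\ell^{-1/2}+B\tau^{-3/2}\le2\ell^{-1/2}.$$
Hence the probability that $Y$ can be obtained in this way is at most
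$$p(Y)\exp\big(\theta\sqrt\ell+2M/\sqrt\ell\big). \tag{3}$$

*Short loops.* Put $b=\lceil(64B)^2\rceil$, and fix an integer $K_1\ge\max\{32(b+1),\theta+2\}$. We show that the possible walks $Y$ with $M>K_1\ell$ have small total probability.

Divide $Y$ into $J=\lfloor M/(4\tau)\rfloor\ge M/(8\tau)$ blocks of $4\tau$ steps, ignoring the remainder. For each block, let
$$\Sigma=\sum(t'-t)\,\mathbf 1\{Y_t=Y_{t'}\},$$
where the sum is over times in the block with $b<t'-t\le\tau$. Call the block *loose* if $\Sigma>\tau$.

Under the law of an ordinary $M$-step walk, and given the walk up to the start of the block,
$$\mathbb E\Sigma\le4\tau\sum_{b<h\le\tau}h\,\bar p_h\le4\tau\big(\tau^2/n+2Bb^{-1/2}\big)\le\tau/4.$$
So each block is loose with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the blocks are loose with probability at most
$$e^{-J/8}\le e^{-M/(64\tau)}\le e^{-3M/\sqrt\ell}. \tag{4}$$

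Now consider a block that is not loose and contains $j$ kept steps. The undeleted loops that cross its two ends cover at most $2\tau$ of its steps. At most $j+1$ undeleted loops lie inside it, and those longer than $b$ cover at most $\Sigma\le\tau$ steps. Therefore $j+(j+1)b\ge\tau$, which gives $j\ge\tau/(2b+2)$ for large $\ell$.

If at least half of the blocks were not loose, there would be at least $M/(32(b+1))>\ell$ kept steps. So every possible $Y$ with $M>K_1\ell$ belongs to the event bounded in (4).

*Summation.* By (3) and (4), the lengths $M>K_1\ell$ contribute at most
$$e^{\theta\sqrt\ell}\sum_{M>K_1\ell}e^{-M/\sqrt\ell}\le\sqrt\ell\,e^{(\theta-K_1)\sqrt\ell}\le e^{-\sqrt\ell}.$$
By (3), the remaining lengths contribute at most
$$K_1\ell\,e^{(\theta+2K_1)\sqrt\ell}\max_{1\le M\le K_1\ell}p_M(x,A).$$
Taking $K$ large proves the lemma. ∎

**Proof of the lower bound in Theorem 2.** By (1), choose $\theta$ with $\mathbb P(T>\theta n)\le\varepsilon$. The average over $g$ of $\max_{1\le M\le K\ell}p_M(s,g)$ is at most $K\ell/n$. Lemma 3 gives
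$$\mathbb P(L_1\le\ell)\le\varepsilon+\frac1n+\frac{K\ell e^{K\sqrt\ell}}n+e^{-\sqrt\ell},$$
where $1/n$ accounts for $g=s$. For $\ell=\lfloor(\log n)^2/(4K^2)\rfloor$, this is $\varepsilon+o(1)$. ∎

**Proof of the lower bound in Theorem 1.** Apply Lemma 3 with $\theta=1$, taking for $A$ the states at distance at least $C_1\ell^{3/4}$ from $x$. For $M\le K\ell$, Hoeffding's inequality in each coordinate gives
$$p_M(x,A)\le2d\exp\big(-C_1^2\sqrt\ell/(2d^2K)\big).$$
For a large constant $C_1$, the bound in the lemma is therefore at most $(2d+1)e^{-\sqrt\ell}$.

Put $\ell_1=\lceil16\log^2n\rceil$. Take a union bound over the at most $m\le n$ episodes, all starting times below $n^2$, and all $\ell\in[\ell_1,n]$. The total is $O(n^3\cdot n^{-4}\log n)=o(1)$. So the following holds with probability $1-o(1)$:

> Every chronological path of length $j$ that starts before time $n^2$ and spans at most $n$ time steps has displacement at most $C_1(j+\ell_1)^{3/4}$.

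When $j+\ell_1>n$, this is automatic, since the diameter is at most $dN$.

Let $T_i$ be the length of the episode used in sweep $i$, and put $m'=\sum_{i\le m}\lceil T_i/n\rceil$. By (1), $m'\le Cm$ with probability at least $1-\varepsilon$. On this event every $T_i$ is less than $n^2$, because $m\le dN$.

By the proof of Lemma 1, the learned length $L$ is the length of a path made of at most one chronological path from each sweep. Cut these at the times divisible by $n$. This leaves at most $m'$ pieces, and the statement above applies to each. By concavity,
$$D\le C_1(m')^{1/4}(L+m'\ell_1)^{3/4}.$$
Thus $L\ge c'D^{4/3}m^{-1/3}-Cm\log^2n$. If $m\le cD/(\log n)^{3/2}$ with $c$ small, the second term is at most half of the first. ∎

## Appendix C  Upper bounds

The proof has three steps. We first steer a short path to a region around the goal. We then branch it until it reaches many states of that region. Finally, we show that the last few steps of the episode pass through one of these states.

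### C.1 Scales and good segments

Put $\delta=\varepsilon/5$ and $w=\lfloor\delta n\rfloor$. By Appendix A, we can choose $\theta\ge1$ so that
$$\mathbb P(5w\le T\le\theta n)\ge1-2\varepsilon-o(1). \tag{5}$$
Put $\eta=\varepsilon/(4\theta)$. We will choose large constants $\kappa$, $\rho$ and $\Lambda$, in that order. Until the last paragraph of this appendix, $c$ and $C$ may depend on $\kappa$, but not on $\rho$ or $\Lambda$.

| Quantity | Theorem 1 | Theorem 2 |
|---|---|---|
| Segment length $\tau$ | $R^2$, where $R=\lceil\Lambda(D/m)^{1/3}\rceil$ | $\max\{t_{\rm mix},\lceil\Lambda\log n\rceil\}$ |
| Truncation time $t_0$ | $\lceil2B\rceil N^2$ | $\tau$ |
| Region $U(z)$ | ball of radius $\kappa R$ about $z$ | all states |
| Volume $v$ | $R^d$ | $n$ |
| Waypoint $z_i$ | state at distance $\min\{iR,D\}$ from $s$ on a fixed shortest route to $g$ | $z_0=s$, and $z_i=g$ for $i\ge1$ |

In both cases, for large $n$,
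$$\Lambda\log n\le\tau\le t_0\le n/\tau,\qquad \tau^2\le v\le n.$$
The bounds on $p_t$ in Section 2 give
$$\bar p_\tau\le C/v,\qquad \sum_{t<t_0}\bar p_{\tau+t}\le C\tau/v. \tag{6}$$
For the grid, the sum is at most $CN^{2-d}+CR^{2-d}$, and $R\le N$. Since $\bar p_t\ge1/n$, (6) also implies $t_0\le Cn\tau/v$.

A *segment* $\omega=(\omega_0,\dots,\omega_{\tau-1})$ consists of $\tau$ consecutive positions of a walk. Let $\nu_\omega$ be its empirical measure. Call it *good at $z$* if it lies in $U(z)$ and $\mathcal E(\nu_\omega)\le\kappa/\tau$.

**Lemma 4.** *For large enough $\kappa$:*

1. *A segment started at $z$ is good at $z$ with probability at least $1-\eta$.*
2. *If the walk starts in $U(z_i)$, then $(X_\tau,\dots,X_{2\tau-1})$ is good at $z_{i+1}$ with probability at least $c$.*
3. *If the walk starts in $U(g)$ and $F$ is a fixed segment that is good at $g$, then $(X_\tau,\dots,X_{2\tau-1})$ meets $F$ with probability at least $c\tau^2/v$.*

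*Proof.* By symmetry, $\mathbb E\,G(\omega_i,\omega_{i+j})\le\sum_{t<t_0}\bar p_{j+t}$ from any starting state. Hence
$$\mathbb E\,\mathcal E(\nu_\omega)\le\frac2\tau\sum_{j<\tau}\sum_{t<t_0}\bar p_{j+t}\le\frac2\tau\Big(\frac{\tau t_0}n+3B\Big)\le\frac{8B}\tau.$$
So the energy condition fails with probability at most $8B/\kappa$. In the grid, Doob's inequality shows that a segment moves farther than $(\kappa-1)R$ from its start with probability at most $d/(\kappa-1)^2$. Choose $\kappa$ so that these failure probabilities sum to at most $\min\{\eta,1/2\}$. This proves the first claim, and also the second in the setting of Theorem 2.

In the grid, the local central limit theorem on $\mathbb Z^d$ gives $p_t(x,y)\ge c/v$ whenever $\tau\le t\le2\tau$ and $x,y$ are within distance $3\kappa R$. Thus $X_\tau$ is within distance $R$ of $z_{i+1}$ with probability at least $c$. The segment from there is then good at $z_{i+1}$ with probability at least $1/2$.

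For the third claim, put $Z=\sum_{t=\tau}^{2\tau-1}\nu_F(X_t)$. In both settings, $p_t(x,y)\ge c/v$ for these $t$ and all $x,y\in U(g)$. Using (6) and $\tau\le t_0$,
$$\mathbb EZ\ge c\tau/v,\qquad \mathbb EZ^2\le2\tau\,\bar p_\tau\,\mathcal E(\nu_F)\le C/v.$$
The second-moment bound finishes the proof. ∎

### C.2 Hops

Let $\nu$ be a probability measure supported in $U(z_i)$. A *round from $\nu$* observes the next $t_0+\lceil n\mathcal E(\nu)\rceil+2\tau$ steps of the walk. If the walk visits the support of $\nu$ within the first $t_0+\lceil n\mathcal E(\nu)\rceil$ steps, let $\sigma$ be the first such time. We then call $(X_\sigma,\dots,X_{\sigma+2\tau-1})$ the *excursion* of the round.

The round *succeeds* if it has an excursion whose second half is good at $z_{i+1}$. By Lemmas 2 and 4, this has probability at least $c$, given the past. A *hop from $\nu$* repeats rounds until one succeeds, and returns that good segment $\omega$.

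Each state of $\omega$ is reached from the support of $\nu$ by fewer than $2\tau$ consecutive transitions within the hop. Moreover, given the past at the start of the hop, for every state $x$ and every $j<\tau$,
$$\mathbb E\,G(x,\omega_j)\le C\tau/v. \tag{7}$$
To see this, bound $G(x,\omega_j)$ by the sum of $G(x,X_{\sigma+\tau+j})$ over all excursions of the hop. Each round contributes at most $\sum_{t<t_0}\bar p_{\tau+t}$ in conditional expectation, and the expected number of rounds is at most $C$. Now apply (6).

### C.3 Step 1: Steering

The initial segment $(X_0,\dots,X_{\tau-1})$ is good at $s$ with probability at least $1-\eta$. In Theorem 2 it is then also good at $g$, and we go directly to Step 2.

For Theorem 1, fix a segment that is good at $z_i$. To *steer* from it, we make successive hops, each from the empirical measure of the previous segment. Every round takes at most $Cn/\tau$ steps, so a window of $w$ steps contains at least $c\tau$ rounds. By a Chernoff bound, there is $c_1\in(0,1)$, independent of $\Lambda$, such that steering completes
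$$k=\lceil c_1\tau\rceil$$
hops within the window with probability at least $1-e^{-c_1\tau}$. This holds for every starting position of the walk.

We use the two windows $I_1=[0,w]$ and $I_2=[2w,3w]$. Since $w\ge t_0$, the joint law of the walk in these windows is at most twice the law of two independent walks, the second with a uniform start. Under that product law, a segment in one window is independent of the walk in the other.

There are at most $n^2$ choices of a segment position and a waypoint. A union bound shows that the following holds with probability at least $1-2n^2e^{-c_1\tau}$:

> For every $i$ and every segment in either window that is good at $z_i$, steering from it in the other window completes $k$ hops.

This probability is $1-o(1)$ once $c_1\Lambda\ge3$.

Start from the initial segment and steer in $I_2$, then in $I_1$, then in $I_2$, and so on. Use $2m-1$ windows with $k$ hops each. Time order is broken only on passing from $I_2$ to $I_1$, which happens $m-1$ times. Also,
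$$(2m-1)kR\ge c_1mR^3\ge c_1\Lambda^3D\ge D.$$
So the final segment is good at $g$. Each of its states is reached from $s$ by at most $m$ chronological paths, which use only transitions before time $3w$. Their total length is at most $\tau+4m\tau^2$.

### C.4 Step 2: Branching

Condition on the walk up to time $3w$, on the event that Step 1 succeeded. Its final segment is generation 0. Generation $j$ will consist of $2^j$ segments that are good at $g$. Let $\nu_j$ be the average of their empirical measures. Starting at time $3w$, we produce generation $j+1$ by $2^{j+1}$ successive hops from $\nu_j$, all with waypoint $g$.

Expand $\mathcal E(\nu_j)$ over pairs of segments. Goodness bounds the diagonal terms, and (7), applied to the later segment, bounds the others. This gives
$$\mathbb E\,\mathcal E(\nu_j)\le\frac{\kappa}{2^j\tau}+\frac{C\tau}v.$$
Since $\tau\le t_0\le Cn\tau/v$, the expected time needed to produce generation $j+1$ is at most
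$$C2^j\big(n\,\mathbb E\,\mathcal E(\nu_j)+t_0\big)\le Cn\Big(\frac1\tau+\frac{2^j\tau}v\Big). \tag{8}$$

Let $J$ be the least integer with $2^J\ge\rho v/\tau^2$. Then $J\le C\log n$ and $2^J\le2\rho v/\tau^2$. After generation $J$, run rounds from $\nu_J$ until $2^J$ excursions have occurred, successful or not. Let $A$ be the set of states on these excursions, and let $\zeta$ be the time at which the last round ends.

The expected duration of this last stage also obeys (8), with $j=J$. Summing over $j\le J$, for large $n$,
$$\mathbb E(\zeta-3w)\le\frac{Cn(J+1+\rho)}\tau\le\frac{Cn\log n}\tau\le\frac{Cn}\Lambda.$$
For large $\Lambda$, Markov's inequality gives $\zeta\le4w$ with probability at least $1-\varepsilon$.

Each state of $A$ is reached from generation 0 by a chronological path of length at most $2\tau(J+1)$, with times in $[3w,\zeta]$. This path extends the last chronological path of Step 1 without breaking time order.

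### C.5 Step 3: Joining the end of the episode

Let $F$ be a segment started at $g$, independent of $X$. It is good at $g$ with probability at least $1-\eta$. Given a good $F$, Lemma 4 and the strong Markov property show that all $2^J$ final excursions miss it with probability at most
$$(1-c\tau^2/v)^{2^J}\le e^{-c\rho}.$$
Choose $\rho$ so that this is at most $\eta$.

Let $\mathcal G$ be the event that Step 1 succeeds and $\zeta\le4w$. We have shown that
$$\mathbb P(\mathcal G)\ge1-\eta-\varepsilon-o(1),\qquad \mathbb P(\mathcal G,\ F\cap A=\emptyset)\le2\eta.$$
The event $\mathcal G$, and the set $A$ on this event, are determined by the walk up to time $4w$.

Fix $t\ge5w$. Since $w\ge t_0+\tau$, the position $X_{t-\tau+1}$ has conditional probability at most $2/n$ at every state, given the walk up to time $4w$. Reversing the last $\tau$ positions and using symmetry gives
$$\mathbb P\big(\mathcal G,\ X_t=g,\ \{X_{t-\tau+1},\dots,X_t\}\cap A=\emptyset\big)\le\frac2n\,\mathbb P(\mathcal G,\ F\cap A=\emptyset)\le\frac{4\eta}n.$$
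The sum over $5w\le t\le\theta n$ is at most $4\theta\eta=\varepsilon$.

Combine this with (5). With probability at least $1-5\varepsilon-o(1)$, the event $\mathcal G$ holds, $T\ge5w$, and the episode visits $A$ in its last $\tau$ positions. That visit occurs after time $4w$, so following the episode from there to $g$ preserves time order. Every transition we have used occurs before $T$.

In Theorem 1, we conclude that
$$L_m\le\tau+4m\tau^2+2\tau(J+1)+\tau\le Cm\tau^2\le CD^{4/3}m^{-1/3}.$$
In Theorem 2 there was no steering, so
$$L_1\le2\tau+2\tau(J+1)\le C(t_{\rm mix}+\log n)\log n.$$
This proves both upper bounds. ∎

## Appendix D  Proof of Proposition 3

Choose $\theta$ with $\mathbb P(T\ge\theta n)\le\varepsilon$.

*Frozen-target EBU.* Let $\Phi_m(x)$ be the least length of a path from $x$ to $g$ made of at most $m$ stretches of consecutive transitions of the episode. With $\hat V(x)=\max_a\hat Q(x,a)$, the targets satisfy $y_t\le\gamma\max\{\hat V(X_{t+1}),y_{t+1}\}$ for $t<T-1$. Unrolling gives
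$$y_t\le\max\Big\{\gamma^{T-1-t},\ \max_{t<j<T}\gamma^{j-t}\hat V(X_j)\Big\}.$$
By induction on the passes, $V(x)\le\gamma^{\Phi_m(x)-1}$ for $x\ne g$ after $m$ passes. So the learned length is at least $\Phi_m(s)$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every stretch of $j$ steps before time $\theta n$ has displacement at most $C\sqrt{j\log n}$. The Cauchy–Schwarz inequality then gives $D\le C\sqrt{m\,\Phi_m(s)\log n}$, which is the first claim.

For one pass, a single stretch must lead from a visit to $s$ to a visit to $g$. By (H) and (2),
$$\mathbb P(\Phi_1(s)\le\delta n,\ T<\theta n)\le\sum_{t<\theta n}p_t(s,s)\sum_{j\le\delta n}p_j(s,g)\le(\theta+3B)(\delta+o(1)).$$
This is at most $\varepsilon$ for small $\delta$.

*Uniform replay.* From any start, the expected number of visits to a given state before time $\theta n$ is at most $\theta+3B$. By Markov's inequality and the strong Markov property, this number has a geometric tail. So, with probability $1-o(1)$, no state is visited more than $C\log n$ times. Condition on such an episode.

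If $V(s)>0$ after $mT$ updates, there are update indices $i_1>\dots>i_D$ whose transitions form a path starting at $s$. For fixed indices, each transition leaves the required state with conditional probability at most $C\log n/T$. Hence
$$\mathbb P(V(s)>0)\le\binom{mT}{D}\Big(\frac{C\log n}T\Big)^D\le\Big(\frac{eCm\log n}D\Big)^D=o(1),$$
because $m\le cD/(\log n)^{3/2}$. ∎
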